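\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\osc}{\mathop{\rm osc}}

\begin{document}
\title{Stable Chattering of Arbitrarily High Order in Hydro-Electric Cascades with Uncontrolled Spillways}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the periodic profit maximization problem of de Pinho, Ferreira and Smirnov for a cascade of hydro-electric power plants with constant inflows and uncontrolled spillways. The water balance is linear, the state constraints are of first order and the profit is bilinear, so one may expect piecewise constant optimal controls under a step tariff. We show that this fails, and that the failure survives small changes of all the data of the model. For every positive two-level tariff and every $k\ge1$, we construct a nonempty open set of cascades of $6k$ plants in which every optimal control has a Fuller point of order at least $k$: its bang-bang switching times accumulate, the accumulation points accumulate in turn, and so on, $k$ times. The spillways are responsible. If, under a step tariff, some optimal process has piecewise constant overflow, then some optimal process has piecewise constant controls.
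\end{abstract}

\section{Introduction}

The operator of a cascade of hydro-electric power plants has to decide when each turbine should change its regime. De Pinho, Ferreira and Smirnov \cite{PFS} formulated this task as an optimal control problem for reservoirs that overflow only when they are full, and derived necessary conditions of optimality. They applied the conditions to two plants under a two-level tariff, the upper plant overflowing permanently. The optimal control there has three constant pieces, and it is found by maximizing a quadratic function of one variable.

It is natural to ask whether every cascade, or at least a generic one, can be solved in this way. We show that the answer is negative. For every positive two-level tariff and every $k\ge 1$, there is a nonempty open set of cascades of $6k$ plants in series for which \emph{every} optimal process has $k$ times iterated accumulations of bang-bang switchings (Theorem \ref{th_main}). Thus no reduction to finitely many switching times is possible, even generically, and the order of accumulation has no generic bound independent of the number of plants. On the other hand, a piecewise constant optimal process exists as soon as some optimal process has piecewise constant overflow (Theorem \ref{th_finite}). This second statement is an application of an argument from continuous linear programming \cite{ANP,Pullan}.

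Accumulation of switchings was discovered by Fuller \cite{Fuller}. Its stability was studied by Kupka \cite{Kupka} and by Zelikin and Borisov \cite{ZB}, and its chaotic forms for several inputs in \cite{ZLH}. The classical examples caused by a state constraint use a constraint of third order \cite{Robbins}; see also \cite{Wang}. As for iterated accumulations, any measurable control is time-optimal for a specially chosen $C^\infty$ system \cite{Sussmann}. For generic single-input time-optimal problems in dimension $n$, Boarotto and Sigalotti \cite{BS} proved that the order of accumulation is at most $(n-1)^2$ and left the sharp bound open. We know of no published example in which accumulation of order two or more occurs for every minimizer and persists under perturbation. Theorem \ref{th_main} gives such examples for all orders, with constant coefficients and first order state constraints. Our problems have several inputs, and stability refers to the finitely many data of the model, so we do not settle the question of \cite{BS}. The data we construct have widely separated magnitudes and are not meant to describe an existing river.

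The mechanism is as follows. Spilled water wastes less energy when it falls into a reservoir whose level is high. This makes certain oscillations profitable, and three reservoirs separated by two overflowing plants can leave a steady regime only by chattering. In doing so they send infinitely many flow pulses downstream. Infinitely many of these pulses make a second group of plants chatter, and the construction can be repeated.

Sec.~2 contains the notation and the model. In Sec.~3 we study a class of scale-invariant reduced problems. The main results and an example are given in Sec.~4, and Sec.~5 concludes. All proofs are in the Appendix.

\section{Notation and problem statement}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $N^*$ for the transpose of $N$, $x^+=\max\{x,0\}$, and $\osc g=\max g-\min g$. Inequalities between vectors are componentwise. Relations involving derivatives or controls hold almost everywhere. The letter $K$ denotes positive constants that may change from line to line.

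Let a measurable function $v$ be subject to two bounds, $v^m\le v\le v^M$. A time $t$ is a \emph{switching} if $v$ equals one bound on a left neighborhood of $t$ and the other bound on a right neighborhood. Let $\Sigma_0(v)$ be the set of switchings, and let $\Sigma_{k+1}(v)$ be the set of accumulation points of $\Sigma_k(v)$. For $k\ge1$, the elements of $\Sigma_k(v)$ are called \emph{Fuller points of order at least $k$}.

\subsection{Problem statement}

We consider the model of \cite{PFS} for $\cal I$ plants in series. Plant $j$ has volume $V_j$, turbined flow $u_j$, overflow $s_j$ and constant inflow $A_j$. Its water level is $Z_j=V_j/S_j+h_j$, where $S_j>0$ is the area of the reservoir and $h_j$ is the elevation of its base. With $u_0=s_0=0$ and $Z_{{\cal I}+1}=0$, the problem is
\begin{eqnarray}
&&\int_0^T c(t)\sum_{j=1}^{\cal I}u_j(Z_j-Z_{j+1})\,dt\to\max,\label{P1}\\
&&\dot V_j=A_j-u_j-s_j+u_{j-1}+s_{j-1},\quad V_j(0)=V_j(T),\label{P2}\\
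&&u_j\in[u_j^m,u_j^M],\quad V_j\in[V_j^m,V_j^M],\label{P3}\\
&&s_j\ge0,\quad s_j(V_j-V_j^M)=0.\label{P4}
\end{eqnarray}
Optimal always means globally optimal. The \emph{data} of the cascade are the $7{\cal I}$ numbers $A_j,S_j,h_j,u_j^m,u_j^M,V_j^m,V_j^M$. The \emph{heads are positive} if $Z_j>Z_{j+1}$ for all $j$ and all volumes allowed by \eqref{P3}. A \emph{two-level tariff} is a price of the form
$$
c(t)=c_1\ \mbox{ on }[0,T_1),\qquad c(t)=c_2\ \mbox{ on }[T_1,T],
$$
where $0<c_1<c_2$ and $0<T_1<T$.

Summation by parts and \eqref{P2} give
\begin{equation}\label{energy}
\sum_j u_j(Z_j-Z_{j+1})=\sum_jA_jZ_j-\sum_j\dot V_jZ_j-\sum_js_j(Z_j-Z_{j+1});
\end{equation}
compare \cite{FRS} for the model without overflow. The second sum on the right is a total derivative. So, while the price is constant, the only nonlinear terms that matter are those containing the overflow.

\section{Preliminary results}

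The problems of this section will describe the cascade, in reversed time, during a part of the period. The variable $X_i$ will be the total drawdown of the first $i$ storage reservoirs from certain reference volumes.

\subsection*{Reduced problems}

Set $\chi_i=-1$ if $i\equiv2\pmod 3$, and $\chi_i=1$ otherwise. A \emph{reduced problem} $\cal R$ of dimension $n$ is given by parameters $\lambda_i\in R$ and $a_i,b_i>0$, $1\le i\le n$, and $\sigma_i\in R$ and $\theta_i\ge0$, $2\le i\le n$. They define a Lagrangian $L$ and an invertible matrix $N$ by
$$
L=\langle\lambda,X\rangle-\sum_{i=2}^n\sigma_iX_i\dot X_{i-1},
$$
$$
(NX)_1=X_1,\qquad (NX)_i=\chi_i(X_i-\theta_iX_{i-1}),\quad i\ge2 .
$$
Given \emph{capacities} $C\in(0,\infty]^n$, a Lipschitz path $X$ is \emph{admissible} if
$$
0\le NX\le C,\qquad -b\le\dot X\le a .
$$
The scaling $X\mapsto\rho X(\cdot/\rho)$, $C\mapsto\rho C$ preserves admissibility and multiplies the cost $\int L\,dt$ by $\rho^2$.

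Let $g$ be a scalar Lipschitz function. An admissible path on a compact interval is a \emph{$g$-minimizer} if it minimizes $\int(L+g\dot X_1)dt$ for its end points. An admissible path on $[t',\infty)$ that vanishes for large $t$ is a \emph{$g$-geodesic} if it minimizes the same integral among all such paths with its initial point. For $g=0$ we speak of minimizers and geodesics. The first zero of a geodesic is its \emph{arrival time}.

Following the terminology of \cite{Willems}, we call $\cal R$ \emph{dissipative} if there are $\kappa,K>0$ such that
\begin{equation}\label{diss}
\int_{t'}^{t''}L\,dt\ge\kappa\int_{t'}^{t''}|X|\,dt-K\big(|X(t')|^2+|X(t'')|^2\big)
\end{equation}
for all paths that are admissible with $C=\infty$. In this case a geodesic stays at zero after its arrival.

\begin{lemma}\label{lem_turn}
Let $\cal R$ be dissipative. All problems in some neighborhood of $\cal R$ are dissipative, and there is $\Lambda$ such that the following holds for these problems and all capacities.

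{\rm(i)} Let $X$ be a $g$-minimizer on $[t',t'']$, and let $e=|X(t')|+|X(t'')|$. For every constant $g_0$,
$$
\int_{t'}^{t''}|X|\,dt\le\Lambda\Big(e^2+\int_{t'}^{t''}|g-g_0|\,dt\Big).
$$

{\rm(ii)} If, in addition, $t''-t'>2\Lambda e$, then $\min|X|\le\Lambda\osc g$ on $[t',t'']$. If also $g=0$, then $X$ vanishes on $[t'+\Lambda e,t''-\Lambda e]$ and coincides with a geodesic on $[t',t''-\Lambda e]$.

{\rm(iii)} Geodesics exist from every point $\xi$ with $0\le N\xi\le C$. They arrive within time $\Lambda|\xi|$, and their cost $W(\xi)$ is continuous. Suppose that a sequence of $g$-geodesics, vanishing after a common time, converges uniformly, that the functions $g$ converge uniformly, and that the parameters and capacities converge. Then the limit is a $g$-geodesic for the limit data.
\end{lemma}

The next lemma is a version of the maximum principle with state constraints (cf.\ \cite{Vinter}). Terms with an index out of range are omitted.

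\begin{lemma}\label{lem_mult}
Let $X$ be a geodesic of a dissipative problem. Suppose that $X\ne0$ on $(t',t'')$ and $NX<C$ on $[t',t'']$. Then there are, on $(t',t'')$, a function $P$ of bounded variation and finite measures $\mu_i\ge0$, concentrated on $\{(NX)_i=0\}$, such that
\begin{equation}\label{adj}
dP=q\,dt-N^*d\mu,\qquad q_i=\lambda_i-\sigma_i\dot X_{i-1}+\sigma_{i+1}\dot X_{i+1},
\end{equation}
\begin{equation}\label{max}
\langle P,\dot X\rangle=\max_{-b\le v\le a}\langle P,v\rangle=\langle\lambda,X\rangle .
\end{equation}
\end{lemma}

In particular, $\dot X_i=a_i$ where $P_i>0$ and $\dot X_i=-b_i$ where $P_i<0$. Moreover, $|P|\le|\lambda||X|/\min_i\{a_i,b_i\}$.

\subsection*{The basic problem}

Fix $\gamma=1/50$ and $\sigma=2+\gamma$. For $M\ge1$ and $\nu\ge2$, let ${\cal B}(M,\nu)$ be the reduced problem of dimension three with
$$
\lambda=(2,\,\gamma-1-M,\,M-\gamma),\quad \sigma_2=\sigma,\quad\sigma_3=M,\quad\theta_2=\theta_3=1,
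$$
$$
a=(2,1,\nu),\quad b=(2,1,2).
$$
We denote its state by $Y$ and put
$$
y=Y_2,\qquad w=Y_1-y^+,\qquad z=Y_3-y .
$$
The condition $NY\ge0$ means that $w\ge0$ and $z\ge0$. Adding to $L$ the derivative of $\sigma yY_1-\sigma(y^+)^2/2+My^2/2$, we obtain the equivalent Lagrangian
\begin{equation}\label{LM}
L_M=|y|+w\big(\sigma(1+\dot y)-\gamma\big)+z\big(M(1-\dot y)-\gamma\big).
\end{equation}
Thus a positive $w$ is rewarded while $y$ falls at full speed, and a positive $z$ while $y$ rises at full speed. These rewards make $y$ overshoot zero.

If an admissible path vanishes at $t^*$ and $r(t)=t^*-t$, the constraints give
\begin{equation}\label{up}
|y|\le r,\quad |Y_3|\le2r,\quad z\le3r,\quad|Y|\le3r\qquad(t\le t^*).
\end{equation}

\begin{lemma}\label{lem_basic}
There are absolute constants $\Lambda_0$ and $M_0$ with the following property. For $M\ge M_0$ and $\nu\ge2$, the problem ${\cal B}(M,\nu)$ is dissipative. Let $Y$ be a nonzero geodesic, for any capacities, with arrival time $t^*$. Then $|Y|\ge r/\Lambda_0$ near $t^*$. Moreover, there are $t_0<t_1<t_2<t^*$, arbitrarily close to $t^*$, such that, with $\ell=z(t_1)$,
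$$
\ell\ge M^{-2/3}r(t_1),\qquad z(t_0)\le41M^{-1/3}\ell,\qquad t_2=t_1+\ell/4,
$$
$$
\dot y=1\mbox{ on }[t_0,t_2],\qquad \dot Y_3=\nu\mbox{ on }[t_0,t_1],\qquad\dot Y_3=-2\mbox{ on }[t_1,t_2].
$$
\end{lemma}

We call $(t_0,t_1,t_2)$ a \emph{tooth of height $\ell$}. Note that $t_1-t_0\le\ell/(\nu-1)$.

\subsection*{Response to a pulse}

For a dissipative problem consider the functional
$$
\Pi(X)=\int_{-\infty}^{\infty}L\,dt-X_1(0)
$$
on compactly supported admissible paths with $C=\infty$. Its minimum under the condition $X(0)=\xi$ is $\pi(\xi)=W^-(\xi)+W(\xi)-\xi_1$, where $W^-$ is the cost of geodesics of the time-reversed problem. By Lemma \ref{lem_turn} and \eqref{diss}, the function $W^-+W$ is continuous, homogeneous of degree two and positive for $\xi\neq0$. Hence the set $\Xi({\cal R})$ of minimum points of $\pi$ is nonempty and compact. It does not contain $0$, because $\min\pi<0$.

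The next lemma says that a steep tooth acts on a second problem like the term $-X_1(0)$.

\begin{lemma}\label{lem_pulse}
Let $\cal Q$ be a dissipative problem with constant $\Lambda$ in Lemma \ref{lem_turn}, and let $d>0$. There are $\delta>0$, $\beta\in(0,d/2)$, $M\ge M_0$ and $\nu\ge2$ such that the following holds for all capacities. Let $Y$ be an admissible path of ${\cal B}(M,\nu)$ on $[t',\infty)$ which from some time on is a nonzero geodesic, with arrival time $t^*$. Let $\zeta$ be a $g$-geodesic of $\cal Q$ on $[t',\infty)$, with $g=\beta Y_3$ and $|\zeta(t')|\le3\delta(t^*-t')$. Then $|\zeta(t)|<\delta|Y(t)|$ for $t<t^*$ close to $t^*$, and every tooth sufficiently close to $t^*$ satisfies
\begin{equation}\label{pulse}
{\rm dist}\Big(\frac{\zeta(t_1)}{\beta\ell},\,\Xi({\cal Q})\Big)<d,\qquad\max_{[t_1,t_2]}|\zeta|\le\frac{\ell}{20\Lambda}.
\end{equation}
\end{lemma}

We say that a triple $({\cal R},C,\xi)$ \emph{has order $k$} if $\cal R$ is dissipative and, for all sufficiently close triples $({\cal R}',C',\xi')$, every geodesic from $\xi'$ satisfies $\Sigma_k(\dot X_n)\ne\emptyset$. Capacities are close to $\infty$ when they are large. For finite $C$, the \emph{empty state} is the point $\xi$ with $(N\xi)_i=C_i$ if $\chi_i=1$, and $(N\xi)_i=0$ if $\chi_i=-1$.

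\begin{lemma}\label{lem_ind}
For every $k\ge1$ there is a reduced problem ${\cal R}_k$ of dimension $3k$, dissipative and with all $\sigma_i>0$, such that

{\rm(i)} $({\cal R}_k,\infty,\xi)$ has order $k$ for every $\xi\in\Xi({\cal R}_k)$;

{\rm(ii)} $({\cal R}_k,C,\xi)$ has order $k$ for some finite $C$ and its empty state $\xi$.
\end{lemma}

\section{Structure of optimal controls}

Our main result is the following.

\begin{theorem}\label{th_main}
For every two-level tariff and every $k\ge1$, there is a nonempty open set of data of cascades with ${\cal I}=6k$ plants, with positive inflows and heads, for which problem \eqref{P1} -- \eqref{P4} has an optimal process and every optimal process $(\hat u,\hat V,\hat s)$ satisfies
$$
\Sigma_k(\hat u_{{\cal I}-1})\ne\emptyset .
$$
The open set can be chosen so that the same holds for all sufficiently close values of $c_1,c_2,T_1,T$.
\end{theorem}

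In particular, none of these cascades has an optimal control of bounded variation. We do not claim that the order is exactly $k$, or that $6k$ is the smallest possible number of plants. The next theorem shows that a varying overflow is indispensable.

\begin{theorem}\label{th_finite}
Let $c$ be piecewise constant, with finitely many pieces. If problem \eqref{P1} -- \eqref{P4} has an optimal process with piecewise constant $s$, for instance with $s=0$, then it has an optimal process with the same $s$ and piecewise constant $u$.
\end{theorem}

\subsection*{Example}

Take the tariff of the example in \cite{PFS}, that is, $c_1=3$, $c_2=11$, $T_1=6$ and $T=16$. For $k=1$, the proof of Theorem \ref{th_main} gives the cascade below. Here $F_j=A_1+\dots+A_j$, $V_j^m=1$ and $h_j=(7-j)H$.
$$
\begin{array}{c|c|c|c|c}
j&A_j&S_j&[u_j^m,u_j^M]&V_j^M-V_j^m\\ \hline
1&2M+1&1&[F_1-2,F_1+2]&\rho\\
2&1&1&[0,F_2-3]&1\\
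3&(2M-1)/\sigma-3&1/\sigma&[F_3-1,F_3+1]&\rho\\
4&1&1&[0,F_4-2]&1\\
5&1-\gamma/M&1/M&[F_5-2,F_5+2]&\rho\\
6&2M&1&[F_6-16,F_6+6]&576
\end{array}
$$
Choose $M$ large, then $\rho$ small, then $H$ large. In every optimal process, plants 2 and 4 overflow permanently. During a part of the high-price period, reservoirs 1 and 5 are full and reservoir 3 is at its minimum. Before the price falls, the cascade leaves this steady regime in order to sell the stored water, and $u_5$ then switches between its bounds infinitely many times.

\section{Conclusions}

Under a two-level tariff, a cascade with uncontrolled spillways can force every optimal control to chatter, to any prescribed finite order, and this persists under small changes of the data. The reduction to finitely many constant pieces, which solves the example of \cite{PFS}, therefore needs an additional hypothesis, such as a piecewise constant overflow. It remains open whether the order of accumulation can be bounded in terms of the number of plants. By Theorem \ref{th_main}, such a bound is at least $k$ for $6k$ plants, even for generic data.

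\section*{Appendix}

{\em Proof of Lemma \ref{lem_turn}}. Let $\omega>0$ be small. If ${\cal R}'$ is close enough to $\cal R$ and $X'$ is admissible for ${\cal R}'$, then $X=(1-\omega)N^{-1}N'X'$ is admissible for $\cal R$. Also $|X-X'|\le2\omega|X'|$, and the two Lagrangians along these paths differ by at most $K\omega|X'|$. Hence \eqref{diss} holds near $\cal R$ with common constants.

Let $v=\min_i\{a_i,b_i\}$. Replacing $g$ by $g-g_0$ does not change the $g$-minimizers. If $t''-t'\le e/v$, the bounds on $\dot X$ give $\int|X|dt\le Ke^2$. Otherwise we compare $X$ with the path that goes radially to $0$ with speed $v$, waits there, and goes radially to $X(t'')$. Its cost is at most $Ke^2+K\int|g-g_0|dt$. Together with \eqref{diss}, this proves (i) with some constant $\Lambda_1$.

Let $g=0$ and $I(\rho)=\int_{t'+\rho}^{t''-\rho}|X|dt$. By (i), $I\le\Lambda_1(I')^2$. Hence $(\sqrt I)'\le-1/(2\sqrt{\Lambda_1})$ while $I>0$. Since $I(0)\le\Lambda_1e^2$, we get $I(\rho)=0$ for $\rho\ge2\Lambda_1e$. For general $g$, suppose that $|X|>2\Lambda_1\osc g$ everywhere. On every subinterval the last term of (i) is then absorbed by the left-hand side. If $t''-t'>8\Lambda_1e$, the same argument produces a zero of $X$, a contradiction.

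The cost is continuous under uniform convergence of paths with bounded velocities. So on every long interval $[0,t'']$ there is a minimizer from $\xi$ to $0$. The preceding argument, applied to $\int_t^{t''}|X|$, shows that every such minimizer vanishes after time $2\Lambda_1|\xi|$. This bound does not depend on $t''$, so these minimizers are exactly the geodesics. With $\Lambda=4\Lambda_1$ we obtain (ii), the existence of geodesics and the bound on the arrival time.

Finally, consider convergent data with matrices $N_j$ and initial points $\xi_j$, and let $X$ be a competitor for the limit data. For large $j$, the path $(1-\omega)N_j^{-1}NX$, preceded by a segment from $\xi_j$ run with speed $v$, is a competitor for the $j$-th data. Its cost tends to that of $X$ as $j\to\infty$ and then $\omega\to0$. This proves the assertion on limits. With the Arzel\`a--Ascoli theorem it also gives the continuity of $W$. $\Box$

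\bigskip

{\em Proof of Lemma \ref{lem_mult}}. We use the classical passage to a parameter-invariant functional. Applying \eqref{diss} to constant paths gives $\langle\lambda,\xi\rangle\ge\kappa|\xi|$ whenever $N\xi\ge0$. Let $\Gamma$ be the Minkowski gauge of the box $[-b,a]$. For an absolutely continuous path $X'$ with $0\le NX'\le C$, put
$$
{\cal F}(X')=\int\Big(\langle\lambda,X'\rangle\Gamma(\dot X')-\sum_i\sigma_iX_i'\dot X_{i-1}'\Big)dt .
$$
This is the cost of the admissible path obtained by reparametrizing $X'$ so that $\Gamma=1$. If $X'$ is itself admissible, ${\cal F}(X')$ does not exceed its cost. Therefore the geodesic $X$ satisfies $\Gamma(\dot X)=1$ before its arrival, and it minimizes $\cal F$ with no restriction on the velocity.

Let $\phi\in W_0^{1,1}(t',t'')$ satisfy $N(X+\phi)\ge0$. For small $\omega>0$ the path $X+\omega\phi$ satisfies the state constraints. The convexity of $\Gamma$ and integration by parts give
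$$
0\le{\cal F}(X+\omega\phi)-{\cal F}(X)\le\omega\Psi(\phi)+O(\omega^2),
$$
where
$$
\Psi(\phi)=\int\Big(\langle\lambda,X\rangle\big(\Gamma(\dot X+\dot\phi)-1\big)+\langle q,\phi\rangle\Big)dt .
$$
So $\phi=0$ minimizes the continuous convex functional $\Psi$ on a convex set. We apply the Moreau--Rockafellar theorem and the formula for the subdifferential of an integral functional \cite{IT}. They give a measurable $P(t)\in\langle\lambda,X(t)\rangle\,\partial\Gamma(\dot X(t))$ such that
$$
\int\big(\langle P,\dot\phi\rangle+\langle q,\phi\rangle\big)dt\ge0
$$
for all these $\phi$. The inclusion is equivalent to \eqref{max}. The inequality says that the distribution $\mu=(N^*)^{-1}(q-\dot P)$ is nonnegative, and that $\mu_i$ vanishes where $(NX)_i>0$. It is a finite measure because $P$ is bounded. $\Box$

\bigskip

{\em Proof of Lemma \ref{lem_basic}}. All costs are computed with \eqref{LM}. The constants $K$ in this proof are absolute.

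{\em Step 1: dissipativity.} Since $\dot w\ge-3$ and $|\dot y|\le1$,
$$
\frac{d}{dt}\frac{((w-6y)^+)^2}{12}\ge(w-6y)^+\Big(-\frac12-\dot y\Big)\ge w\Big(\frac12-(1+\dot y)\Big)-9|y| .
$$
The same holds with $(z,-y)$ in place of $(w,y)$. Hence the function
$$
\Phi=\frac{((w-6y)^+)^2+((z+6y)^+)^2}{240}
$$
satisfies, for all $M\ge1$,
\begin{equation}\label{stor}
L_M+\dot\Phi\ge\frac{|y|+w+z}{200}.
\end{equation}
This proves \eqref{diss}. By Lemma \ref{lem_turn}, geodesics from small points stay small. So a final part of $Y$ is a geodesic for $C=\infty$, and we consider only this part.

{\em Step 2: the lower bound for $|Y|$.} Fix $t<t^*$ and define a competitor $Y'$ as follows. For $\tau\in[t,t+z(t)]$, keep $Y_1$ and $y$, and put
$$
Y_3'(\tau)=\max\{y(\tau),\,Y_3(t)-2(\tau-t)\}.
$$
At the end of this interval $z'=0$. From there go radially to the origin with unit speed. Then $z'(1-\dot y')\le z(1-\dot y)$ at all times. Since $L_M=L_1+(M-1)z(1-\dot y)$ and $Y$ is optimal,
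$$
\int_t^\infty L_1(Y,\dot Y)\le\int_t^\infty L_1(Y',\dot Y')\le K|Y(t)|^2 .
$$
By \eqref{stor} with $M=1$, we get $\int_t^{t^*}|Y|\le K|Y(t)|^2$ for all $t$. As in Lemma \ref{lem_turn}, this yields $r\le\Lambda_0|Y|$ with an absolute constant $\Lambda_0$.

{\em Step 3: the multipliers.} Lemma \ref{lem_mult} gives $P(t^*-)=0$ and
\begin{eqnarray*}
&&dP_1=(2+\sigma\dot y)dt-d\mu_1-d\mu_2,\\
&&dP_2=(\gamma-1-M-\sigma\dot Y_1+M\dot Y_3)dt+d\mu_2+d\mu_3,\\
&&dP_3=(M(1-\dot y)-\gamma)dt-d\mu_3 .
\end{eqnarray*}
Here $\mu_1,\mu_2$ are concentrated on $\{w=0\}$, and $\mu_3$ on $\{z=0\}$. We have $\dot w\ge1$ where $P_1>0$, and $\dot w\le-1$ where $P_1<0$. So at a zero $t$ of $w$ we must have $P_1(t-)\le0\le P_1(t+)$. Since $P_1$ has no upward jumps, it is continuous and vanishes on $\{w=0\}$. Consequently $P_1$ is Lipschitz, with $\dot P_1=2+\sigma\dot y$ on $\{w>0\}$ and $\dot P_1=0$ on $\{w=0\}$. In particular $d\mu_2\le(2+\sigma)dt$. In the same way $P_3$ is Lipschitz and vanishes on $\{z=0\}$. Hence $P_2$ is Lipschitz too. Adding the last two equations and integrating up to $t^*$, we obtain
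\begin{equation}\label{key}
|P_2+P_3-Mz|\le(3+3\sigma)r\le10r .
\end{equation}

{\em Step 4: a planar problem.} Consider the reduced problem in $(Y_1,y)$ whose Lagrangian is \eqref{LM} with $z=0$. It has $\lambda=(2,-1)$ and is dissipative by Step 1. We claim that each of its nonzero geodesics has $\dot y=1$ on some interval.

The statements of Step 3 about $P_1$ remain valid, $P_2$ is again Lipschitz, and
\begin{equation}\label{planar}
dP_2=(-1-\sigma\dot Y_1)dt+d\mu_2,\qquad2|P_1|+|P_2|=2Y_1-y>0
\end{equation}
before the arrival time, which we again call $t^*$. Suppose that the claim fails. Then $P_2\le0$. On $\{w=0\}$ we have $P_1=0$, so $P_2<0$ and $\dot y=-1$ there.

Assume that $Y_1(\tau)=0$ at an interior time $\tau<t^*$. Then $y(\tau)<0$ and $w(\tau)=0$, so
$$
0=P_1(t^*)-P_1(\tau)=\int_{(\tau,t^*)\cap\{w>0\}}(2+\sigma\dot y)\,dt .
$$
Thus the integral of $\dot y$ is nonpositive over both parts $\{w>0\}$ and $\{w=0\}$ of $(\tau,t^*)$. This gives $y(t^*)<0$, which is false. Therefore $\mu_1=0$, and integration yields
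$$
P_1+P_2=-r-\sigma(Y_1-y).
$$
At a zero of $P_2$, \eqref{planar} would give $2r+2\sigma(Y_1-y)=2(Y_1-y)+y$. This is impossible because $y\le r$ and $Y_1\ge y$. Hence $P_2<0$ and $\dot y=-1$ throughout. Then $dP_1\le-\gamma\,dt$, so $P_1\ge\gamma r>0$ and $\dot Y_1=2$ up to $t^*$. This contradicts $Y_1\ge0=Y_1(t^*)$ and proves the claim.

Let $W_0$ be the cost of planar geodesics. Take a point $\eta$ with $|\eta|=1$, a geodesic from it, and an interval $J$ on which $\dot y=1$. For $\eta'$ near $\eta$, this geodesic preceded by a short segment is a path from $\eta'$ of cost at most $W_0(\eta')+\gamma|J|^2/8$. By compactness and scaling there is an absolute $\vartheta>0$ with the following property: every $\eta$ is joined to the origin by a planar path that has $\dot y=1$ on an interval $J$ and has cost at most
\begin{equation}\label{gain}
W_0(\eta)+\gamma|J|^2/4-\vartheta|\eta|^2 .
\end{equation}

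{\em Step 5: $z$ cannot stay small.} We return to the geodesic $Y$. Suppose that $z\le M^{-2/3}r$ on some interval $[t,t^*]$, and let $\eta=(Y_1(t),y(t))$. The cost of $Y$ after time $t$ is at least $W_0(\eta)-M^{-2/3}r(t)^2$. As a competitor take the planar path from \eqref{gain}, together with
$$
z'(\tau)=\max\big\{(z(t)-(\tau-t))^+,\ {\rm dist}(\tau,R\setminus J)\big\}.
$$
It is admissible because $|\dot z'|\le1$. The last term of \eqref{LM} contributes at most $Mz(t)^2-\gamma|J|^2/4$ to its cost. Hence
$$
\vartheta|\eta|^2\le(M^{-1/3}+M^{-2/3})\,r(t)^2 .
$$
Since $|Y(t)|\le2|\eta|+M^{-2/3}r(t)$, this contradicts Step 2 when $M$ exceeds an absolute constant. We take $M_0$ larger than this constant and than $40^3$.

{\em Step 6: the teeth.} The function $P_3$ cannot be negative on a whole interval $(t,t^*)$. Otherwise $Y_3=2r$ and $z\ge r$ there, so $P_2>0$ by \eqref{key}. Then $\dot y=1$ and $P_3=\gamma r>0$, a contradiction.

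By this fact and Step 5, arbitrarily near $t^*$ there is a time at which $P_3\ge0$, followed by a time $\tau$ with $z(\tau)>M^{-2/3}r(\tau)$. If $P_3(\tau)\le0$, let $t_1$ be the last zero of $P_3$ not later than $\tau$; then $\dot z\le-1$ on $(t_1,\tau)$. If $P_3(\tau)>0$, let $t_1$ be the first zero of $P_3$ after $\tau$; then $\dot z\ge1$ on $(\tau,t_1)$, so $t_1<t^*$. In both cases, with $r_1=r(t_1)$,
$$
P_3(t_1)=0,\qquad \ell=z(t_1)\ge M^{-2/3}r_1,
$$
and $P_2(t_1)>0$ by \eqref{key}.

Consider the maximal interval around $t_1$ on which $P_2>0$ and $z>0$. On it, $\dot y=1$ and $P_3=\gamma(t_1-t)$. Hence $\dot Y_3=\nu$ before $t_1$ and $\dot Y_3=-2$ after $t_1$. For $t_1\le t\le t_1+\ell/4$ in this interval we have $z\ge\ell/4$ and $P_2\ge M\ell/4-10r_1>0$. So the interval contains $t_2=t_1+\ell/4$, and $t_2<t^*$. Its left end $t_0$ satisfies $t_1-t_0\le\ell/(\nu-1)\le3r_1$. At $t_0$, either $z=0$ or $P_2=0$. In the second case \eqref{key} gives
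$$
Mz(t_0)\le3\gamma r_1+40r_1\le41M^{2/3}\ell .\qquad\Box
$$

\bigskip

{\em Proof of Lemma \ref{lem_pulse}}. Here the constants $K$ depend only on $\cal Q$. Fix $\delta>0$ with $9\Lambda\delta^2<1/(16\Lambda)$. Given a small $\omega>0$, choose
$$
M\ge M_0\ \mbox{ with }\ 41M^{-1/3}\le\omega,\qquad\beta=\omega^4M^{-4/3},\qquad\nu=1+\frac1{\omega\beta}.
$$
We show that these values work when $\omega$ is small enough, depending only on $\cal Q$ and $d$.

Let $f(t)=(\int_t^\infty|\zeta|)^{1/2}$. By \eqref{up} and Lemma \ref{lem_turn}(i), $f^2\le\Lambda(|\zeta|^2+\beta r^2)$ for $t\le t^*$. So, wherever $f>\sqrt{2\Lambda\beta}\,r$, we have
$$
\dot f=-\frac{|\zeta|}{2f}\le-\frac1{\sqrt{8\Lambda}} .
$$
For small $\omega$, we also have $f(t')<r(t')/\sqrt{8\Lambda}$ and $\sqrt{2\Lambda\beta}<1/\sqrt{8\Lambda}$. Therefore the inequality $f\le\sqrt{2\Lambda\beta}\,r$ is reached before $t^*$, and it then persists up to $t^*$. The velocity bounds give $|\zeta|\le Kf$. Thus $|\zeta|\le K\sqrt\beta\,r$ for $t<t^*$ near $t^*$, and Lemma \ref{lem_basic} gives $|\zeta|<\delta|Y|$ there.

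Take a tooth close to $t^*$. On $[t_1-\ell,t_2]$ we have $r\le4r(t_1)\le4M^{2/3}\ell$, and so
\begin{equation}\label{small}
|\zeta|\le K\omega^2\ell .
\end{equation}
This proves the second inequality in \eqref{pulse}.

Put $m=\beta\ell$. Then $t_1-t_0\le\omega m$, and on $[t_0,t_1]$ the function $g$ increases monotonically by an amount within $\omega m$ of $m$. On $[t_1-\omega\ell,t_0]$ we have $0\le z\le4\omega\ell$, because $\dot z\ge-3$ and $z(t_0)\le\omega\ell$. So $\osc g\le5\omega m$ there. Since $\dot g\ge-2\beta$, the variation of $g$ on this interval is at most $9\omega m$. Its variation on $[t_1,t_1+\omega\ell]$ is $2\omega m$. By \eqref{small} and Lemma \ref{lem_turn}(ii), there are times $t_-<t_1<t_+$ with
$$
\omega\ell/2\le|t_\pm-t_1|\le\omega\ell,\qquad|\zeta(t_\pm)|\le5\Lambda\omega m .
$$

Translate and rescale so that $t_1=0$ and $m=1$. Then $|t_\pm|\ge\omega/(2\beta)\ge\omega^{-3}/2$. The capacities become as large as we wish if the tooth is close enough to $t^*$. The path $\zeta$ minimizes $\int L\,dt-\int\zeta_1\,dg$ on $[t_-,t_+]$ for its end points, and every admissible path $\zeta'$ on this interval satisfies
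$$
\Big|\int\zeta_1'\,dg-\zeta_1'(0)\Big|\le K\omega(1+\max|\zeta'|).
$$
Compare $\zeta$ with a fixed minimizer of $\Pi$, joined to the points $\zeta(t_\pm)$ by radial segments outside its support. Let $\bar\zeta$ be the restriction of $\zeta$ to $[t_-,t_+]$, continued radially to zero on both sides. All these segments cost $O(\omega^2)$. We obtain
$$
\Pi(\bar\zeta)\le\min\pi+K\omega(1+\max|\bar\zeta|).
$$
On the other hand, \eqref{diss} and the velocity bounds give
$$
\Pi(\bar\zeta)\ge K^{-1}\max|\bar\zeta|^2-\max|\bar\zeta| .
$$
Hence $\max|\bar\zeta|\le K$ and $\pi(\zeta(0))\le\min\pi+K\omega$. Since $\pi$ is continuous, $\zeta(0)$ is at distance less than $d$ from $\Xi({\cal Q})$ when $\omega$ is small. $\Box$

\bigskip

{\em Proof of Lemma \ref{lem_ind}}. We construct ${\cal R}_{k+1}$ by induction on $k\ge0$.

{\em Step 1: the construction.} Let $k\ge1$ and ${\cal Q}={\cal R}_k$. By (i) and the compactness of $\Xi({\cal Q})$, there is $d>0$ with the following properties. Lemma \ref{lem_turn} holds, with one constant $\Lambda$, for all problems within distance $d$ of $\cal Q$. Every geodesic of such a problem, with capacities greater than $1/d$ and initial point within distance $d$ of $\Xi({\cal Q})$, has a point of $\Sigma_k$ for its last velocity component.

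Take $\delta,\beta,M,\nu$ from Lemma \ref{lem_pulse}, and put ${\cal B}={\cal B}(M,\nu)$. Let ${\cal R}^\varepsilon$ be the reduced problem of dimension $n=3k+3$ with state $X=(Y,\zeta)$, with the constraints of $\cal B$ on $Y$ and those of $\cal Q$ on $\zeta$, and with
$$
L=L_{\cal B}(Y,\dot Y)+\varepsilon\big(L_{\cal Q}(\zeta,\dot\zeta)-\beta\zeta_1\dot Y_3\big).
$$
Thus $\theta_4=0$ and $\sigma_4=\varepsilon\beta$. Up to a total derivative, the coupling term equals $\varepsilon\beta Y_3\dot\zeta_1$, and its modulus is then at most $K\varepsilon|Y|$. So ${\cal R}^\varepsilon$ is dissipative for small $\varepsilon>0$. For $k=0$ we put ${\cal R}^\varepsilon={\cal B}={\cal B}(M,2)$ with any $M\ge M_0$, and we omit everything that concerns $\zeta$.

The empty state for the capacities $C^0=(1,1,1,c_0,\dots,c_0)$ has $Y=(1,1,2)$. Choose $c_0\in(0,1]$ so small that it has $|\zeta|<\delta$.

Call a geodesic $X=(Y,\zeta)$ on $[0,\infty)$ \emph{good} if there is $\tau>0$ such that
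$$
\Sigma_k(\dot X_n)\cap(0,\tau)\ne\emptyset,\qquad0<|Y(\tau)|\le1,\qquad|\zeta(\tau)|\le\delta|Y(\tau)| .
$$

{\em Claim.} For every sufficiently small $\varepsilon$ there is $\eta\in(0,1)$ such that a geodesic of any problem within distance $\eta$ of ${\cal R}^\varepsilon$ is good in each of the following cases:

(A) $|Y(0)|=1$, $|\zeta(0)|\le\delta$, and all capacities are at least $c_0/3$;

(B) ${\rm dist}(X(0),\Xi({\cal R}^\varepsilon))\le\eta$, and all capacities are at least $1/\eta$.

The claim implies the lemma, with ${\cal R}_{k+1}={\cal R}^\varepsilon$. Indeed, the part of such a good geodesic after time $\tau$, rescaled by the factor $1/|Y(\tau)|$, falls under (A) and is good again. Repeating this, we find a strictly increasing sequence of points of $\Sigma_k(\dot X_n)$ before the arrival time. Its limit lies in $\Sigma_{k+1}(\dot X_n)$. Case (B) now gives (i). Case (A) gives (ii) with $C=C^0$, after rescaling by a factor close to $1/\sqrt6$.

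{\em Step 2: passage to the limit.} Suppose that the claim fails for a sequence $\varepsilon_j\to0$. For each $j$, let $\eta\to0$ and use Lemma \ref{lem_turn}(iii). We obtain a geodesic $\bar X^j=(\bar Y^j,\bar\zeta^j)$ of ${\cal R}^{\varepsilon_j}$ which is a uniform limit of geodesics that are not good. Let $X^j$ be one of these, with $\max|X^j-\bar X^j|\le\varepsilon_j$, belonging to a dissipative problem within distance $\varepsilon_j^2$ of ${\cal R}^{\varepsilon_j}$. We may assume that the same case occurs for all $j$. In case (B), $\bar X^j$ has infinite capacities and starts in $\Xi({\cal R}^{\varepsilon_j})$. We then extend it to negative times as a minimizer of $\Pi$.

The constraints of ${\cal R}^{\varepsilon_j}$ do not couple $Y$ and $\zeta$. So $\bar Y^j$ is optimal for the Lagrangian $L_{\cal B}+\varepsilon_j\beta Y_3\,d\bar\zeta_1^j/dt$, with the additional term $-Y_1(0)$ in case (B). This Lagrangian satisfies \eqref{diss} and is bounded by $K|Y|$, uniformly in large $j$. In case (B), comparison with $Y=0$ shows that $\bar Y^j(0)$ is bounded. The estimates in the proof of Lemma \ref{lem_turn} then show, in both cases, that all $\bar Y^j$ vanish outside one bounded interval.

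The path $\bar\zeta^j$ is optimal for $L_{\cal Q}+\beta\bar Y_3^j\dot\zeta_1$. By Lemma \ref{lem_turn}(i) the integrals $\int|\bar\zeta^j|dt$ are bounded, hence so are the paths. By Lemma \ref{lem_turn}(iii), used in both directions of time in case (B), they also vanish outside one bounded interval.

Along a subsequence, $\bar X^j$ converges uniformly to a path $(Y,\zeta)$, and the capacities converge. We pass to the limit as in Lemma \ref{lem_turn}(iii). In case (A), $Y$ is a geodesic of $\cal B$ with $|Y(0)|=1$. In case (B), $Y$ minimizes $\Pi$ for $\cal B$, so $Y(0)\ne0$ and $Y$ is a geodesic on $[0,\infty)$. In both cases $\zeta$ is a $g$-geodesic of $\cal Q$ with $g=\beta Y_3$.

Lemma \ref{lem_pulse} applies. In case (A) we take $t'=0$, since $|\zeta(0)|\le\delta|Y(0)|\le3\delta t^*$. In case (B) we take $t'$ so negative that $\zeta(t')=0$. Fix a tooth of $Y$ so close to $t^*$ that \eqref{pulse} holds and
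$$
0<|Y(t_2)|<1,\qquad|\zeta(t_2)|<\delta|Y(t_2)|,\qquad \frac{c_0}{3\beta\ell}>\frac1d .
$$
We may also assume that, for large $j$, the path $X^j$ does not reach its capacities on $[t_0,t_2]$. It is enough to show that $\Sigma_k(\dot X^j_n)$ meets $(t_0,t_2)$ for large $j$, because then $X^j$ is good with $\tau=t_2$, a contradiction.

Let $P^j,\mu^j,q^j$ be given by Lemma \ref{lem_mult} on $(t_0,t_2)$. By \eqref{max} the functions $P^j$ are uniformly bounded, and by \eqref{adj} so are the masses of $\mu^j$. The indefinite integrals of $q_2^j$ and $q_3^j$ converge uniformly to those of the functions $q_2$ and $q_3$ computed for $\cal B$ along $Y$.

{\em Step 3: the case $k=0$.} On $[t_0,t_1]$ we have $q_2\ge M-6>0$. Let $\bar t=(t_0+t_1)/2$. There is an open interval $J\subset(\bar t,t_2)$ around $t_1$ such that, for large $j$,
$$
\int_{\tau}^tq_2^j>0\qquad\mbox{for all }\tau\in(t_0,\bar t),\ t\in J .
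$$
Since $X_2^j\to y$ and $\dot y=1$, the function $P_2^j$ cannot be negative throughout $(t_0,\bar t)$. As $dP_2^j\ge q_2^jdt$, it follows that $P_2^j>0$ on $J$. So $\dot X_2^j$ equals its upper bound on $J$. Also $\mu_3^j=0$ on $J$, because $z$ is bounded away from zero there. Hence $\dot P_3^j$ is a constant close to $-\gamma$ on $J$. The function $X_3^j$ is not monotone on $J$ for large $j$, so $P_3^j$ changes sign there. Its zero is a switching of $\dot X_3^j$.

{\em Step 4: the case $k\ge1$.} On $[t_1,t_2]$ we have $z\ge\ell/4$. So for large $j$,
$$
dP_3^j=q_3^j\,dt+\theta_4^j\,d\mu_4^j
$$
there, and $\theta_4^j\to0$. Hence $P_3^j(t)-P_3^j(\tau)\to-\gamma(t-\tau)$ uniformly in $t,\tau\in(t_1,t_2)$. Fix a small $\rho>0$. Since $X_3^j\to Y_3$ and $Y_3$ decreases, $P_3^j$ cannot be positive throughout $(t_1,t_1+\rho)$. Therefore, for large $j$, we have $P_3^j<0$ inside $J=[t_1+2\rho,t_2]$. Thus $\dot X_3^j=-b_3^j$ is \emph{exactly} constant on $J$.

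Freeze the first three components of $X^j$ on $J$, and put
$$
\zeta_i^j=X^j_{3+i}-\theta_4^j\cdots\theta_{3+i}^jX_3^j,\qquad1\le i\le3k .
$$
In these variables the remaining state constraints are those of a reduced problem. The velocity bounds are shifted by constants that tend to zero. In the Lagrangian, the new terms involving $\zeta^j$ are multiples of $\zeta_i^j\dot X_3^j$ and $X_3^j\dot\zeta_i^j$. After integration by parts they are linear in $\zeta^j$ with constant coefficients. So $\zeta^j$ is a minimizer of a reduced problem on $J$. When its Lagrangian is divided by $\varepsilon_j$, this problem converges to $\cal Q$ with $\lambda_1$ replaced by $\lambda_1+2\beta$. It is therefore within distance $d$ of $\cal Q$ for large $j$.

We have $\zeta^j\to\zeta$ uniformly on $J$. Take $\rho$ small and then $j$ large. By the second inequality in \eqref{pulse} and Lemma \ref{lem_turn}(ii), the path $\zeta^j$ begins with a geodesic that arrives before $t_2$. Rescale this geodesic by the factor $1/(\beta\ell)$. Its capacities then exceed $1/d$, and by the first inequality in \eqref{pulse} it starts within distance $d$ of $\Xi({\cal Q})$. By the choice of $d$, its last velocity component has a point of $\Sigma_k$. The switchings of this component are switchings of $\dot X_n^j$. This proves the claim. $\Box$

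\bigskip

{\em Proof of Theorem \ref{th_main}}. Let $n=3k$ and $\tau=(T-T_1)/2$.

{\em Step 1: the cascade.} Take the triple of Lemma \ref{lem_ind}(ii). Having order $k$ is an open property, so we may assume that all $\theta_i>0$. Dividing $X_i$ by $\theta_2\cdots\theta_i$, we reduce to the case where all $\theta_i=1$, still with $\sigma_i>0$. Put $\bar C=C_1+\dots+C_n$ and $v=\min_i\{a_i,b_i\}$. By scaling we may assume that
\begin{equation}\label{cap}
4\bar C<T_1\tau,\qquad4\Lambda\sqrt n\,\bar C<\tau,\qquad2\bar C<v\min\{T_1,\tau\}.
\end{equation}

We define a cascade of $2n$ plants. Write $F_j=A_1+\dots+A_j$, and set $V_j^m=1$ and $h_j=(2n+1-j)H$.
\begin{itemize}
\item The \emph{storage plants} $j=2i-1$, $1\le i\le n$, have $V_j^M-V_j^m=C_i$, $u_j^m=F_j-a_i$ and $u_j^M=F_j+b_i$. Their areas are $S_1=1$ and $S_{2i-1}=1/\sigma_i$ for $i\ge2$.
\item The \emph{overflow plants} $j=2i$, $1\le i<n$, have $A_j=S_j=1$, $V_j^M-V_j^m=1$, $u_j^m=0$ and $u_j^M=F_j-a_i-1$.
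\item The last plant has $S_{2n}=1$, $u_{2n}^m=F_{2n}-T$, $u_{2n}^M=F_{2n}+T_1$ and $V_{2n}^M-V_{2n}^m=2T(T+a_n)$.
\end{itemize}
Let $\bar s_0=0$ and $\bar s_i=F_{2i}-u_{2i}^M=a_i+1$ for $1\le i<n$. Given $A_{2n}$, define the inflows $A_{2i-1}$ by
\begin{equation}\label{alpha}
\frac{A_{2i-1}+\bar s_{i-1}}{S_{2i-1}}-\frac{A_{2n}}{S_{2n}}=\lambda_i+\dots+\lambda_n .
\end{equation}
Fix $A_{2n}$ so large that all inflows are positive, $F_1>\max_i a_i$ and $u^m_{2n}>u^M_{2n-1}$. The number $H$ is chosen last, and the constants below do not depend on it. For large $H$ the heads are positive.

{\em Step 2: a rough description of optimal processes.} The inflow to an overflow plant always exceeds the capacity of its turbine. So its volume increases strictly whenever it is not full, and by periodicity it is always full. In an optimal process its turbine works at the maximum, since the head and the price are positive.

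Put $D_i=V^M_{2i-1}-V_{2i-1}$ if $\chi_i=1$, and $D_i=V^m_{2i-1}-V_{2i-1}$ if $\chi_i=-1$. Let $X_i=D_1+\dots+D_i$. The volume constraints of the storage plants become $0\le NX\le C$, and the empty state is the state in which they are all at their minimum. From \eqref{P2},
\begin{equation}\label{flows}
\begin{array}{c}
u_{2i-1}+s_{2i-1}=F_{2i-1}+\dot X_i,\qquad s_{2i}=\bar s_i+\dot X_i\quad(i<n),\\[2mm]
\dot V_{2n}=F_{2n}+\dot X_n-u_{2n}-s_{2n}.
\end{array}
\end{equation}

The profit equals $H\sum_j\int_0^Tcu_j\,dt+O(1)$. With $\Delta=c_2-c_1$, periodicity gives
\begin{eqnarray*}
\int_0^Tc\,(u_{2i-1}-F_{2i-1})\,dt&\le&\Delta\big(X_i(T)-X_i(T_1)\big)\le\Delta(C_1+\dots+C_i),\\
\int_0^Tcu_{2n}\,dt-c_1F_{2n}T&\le&\Delta\int_{T_1}^Tu_{2n}\,dt\le\Delta(T-T_1)u_{2n}^M .
\end{eqnarray*}
One admissible process attains all these bounds. In it, the storage reservoirs are filled linearly on $[0,T_1]$ and emptied linearly on $[T_1,T]$, which \eqref{cap} allows. The last turbine works at its maximum on $[T_1,T]$, and on $[0,T_1]$ at the constant rate that makes its mean equal to $F_{2n}$. Only the overflow plants spill.

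Admissible processes have uniformly bounded $u$, $s$ and $\dot V$, since the overflow of a full reservoir equals its inflow minus its turbined flow. The constraints and the profit pass to the limit when $V$ converges uniformly and $(u,s)$ converges weakly. So an optimal process exists.

Fix any optimal process. It attains the bounds above up to $O(1/H)$. Hence $X(T)$ is within $O(1/H)$ of the empty state, and $\int_{T_1}^T(u_{2n}^M-u_{2n})dt=O(1/H)$. By \eqref{flows} and \eqref{cap}, on the interval $J=[T-\tau,T]$ we have
$$
V_{2n}\le V_{2n}^M+\bar C-T_1\tau+O(1/H)<V_{2n}^M-\bar C .
$$
The last reservoir is full at some time. Otherwise, adding a constant to $V_{2n}$ would increase the profit, since $u_{2n}>u_{2n-1}$. Also $\dot V_{2n}\ge-(a_n+T_1)$. By periodicity,
$$
V_{2n}\ge V_{2n}^M-T(a_n+T_1)>V_{2n}^m+\bar C .
$$

{\em Step 3: the reduction.} Let $X'$ be any path on $J$ with the same end points as $X$ and with
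\begin{equation}\label{comp}
0\le NX'\le C,\qquad-a\le\dot X'\le b .
\end{equation}
Keep the controls of the even plants, and let only the overflow plants spill on $J$. Then \eqref{flows} defines an admissible process, because $V_{2n}$ changes by $X_n'-X_n$, which is at most $\bar C$ in modulus. For all these processes, and for the optimal one, \eqref{energy} and \eqref{alpha} show that the profit equals a common constant minus
\begin{equation}\label{loss}
c_2\int_J\Big(\langle\lambda,X\rangle+\sum_{i=2}^n\sigma_iX_i\dot X_{i-1}+\sum_{i=1}^ns_{2i-1}(Z_{2i-1}-Z_{2i})\Big)dt .
\end{equation}
Indeed, the head of overflow plant $2i-2$ is a constant plus $\sigma_iD_i$, its overflow is $\bar s_{i-1}+\dot X_{i-1}$, and $(X_i-D_i)\dot X_{i-1}$ is a total derivative.

We show that $m=\int_J\sum_is_{2i-1}\,dt$ is zero for the optimal process. Let $\Gamma$ be the gauge of $[-a,b]$. By \eqref{flows},
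$$
m'=\int_J(\Gamma(\dot X)-1)^+dt\le Km .
$$
Slow the path $X$ down to $\Gamma=1$ wherever $\Gamma(\dot X)>1$, and then compress time linearly back to $J$. The new path has $\Gamma\le1+m'/\tau$. By \eqref{cap}, the chord joining the end points has $\Gamma\le1/2$. Form the convex combination of the two, with weight $m'/(m'+\tau/2)$ on the chord. The result $X'$ satisfies \eqref{comp} and $\max|X'-X|\le Km$. Integration by parts shows that the integral of the first two terms in \eqref{loss} changes by at most $Km$. The integral of the third term falls from at least $(H-K)m$ to zero. For large $H$, optimality forces $m=0$.

Thus $X$ satisfies \eqref{comp}, and $t\mapsto X(T-t)$ is a minimizer of the reduced problem on $[0,\tau]$. By \eqref{cap} and Lemma \ref{lem_turn}(ii), it begins with a geodesic. This geodesic starts within $O(1/H)$ of the empty state, and the triple has order $k$. So $\Sigma_k(\dot X_n)\ne\emptyset$ for large $H$. Since $u_{2n-1}=F_{2n-1}+\dot X_n$ on $J$, we obtain $\Sigma_k(u_{2n-1})\ne\emptyset$.

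{\em Step 4: stability.} Let each $h_j$ vary by less than $1$, and let the other data and the tariff vary in a small neighborhood of the chosen values. Define $a,b,C,\sigma_i,\bar s_i$ and $\lambda$ from the perturbed data by the relations for the storage plants, by $\bar s_i=F_{2i}-u^M_{2i}$ and by \eqref{alpha}. They depend continuously on the data and do not involve the $h_j$. The remaining choices of Step 1 were used only through strict inequalities. So Steps 2 and 3 remain valid, with uniform constants. Having order $k$ is an open property. Hence the conclusion holds for a sufficiently small neighborhood and one sufficiently large $H$. $\Box$

\bigskip

{\em Proof of Theorem \ref{th_finite}}. We follow the extreme point argument of \cite{ANP}. Take one of the finitely many intervals on which $c$ and $s$ are constant. Fix $s$ and the values of $V$ at its ends. The constraints take the form $V\in{\cal V}$, $\dot V\in{\cal U}$, where $\cal V$ and $\cal U$ are polytopes, and $u$ is an affine function of $\dot V$. By \eqref{energy}, the profit is $\int\langle\alpha,V\rangle dt$ plus a constant, for some vector $\alpha$. The feasible paths form a compact convex set in the uniform norm, so some optimal path $V$ is an extreme point of this set.

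Let $E(t)$ be the linear space parallel to the smallest face of $\cal V$ containing $V(t)$. Almost everywhere, $\dot V(t)\in{\cal U}\cap E(t)$. We claim that $\dot V(t)$ is a vertex of this polytope for almost all $t$. Otherwise there are a vector $e\ne0$ and a set $\Omega$ of positive measure on which $e\in E(t)$ and $\dot V(t)\pm e\in{\cal U}$. Take a small Lipschitz function $\phi\not\equiv0$, supported near a density point of $\Omega$ that belongs to $\Omega$, with $|\dot\phi|\le1$ and with $\dot\phi=0$ off $\Omega$. Both paths $V\pm\phi e$ are feasible, which contradicts extremality.

So the derivative of $f=\langle\alpha,V\rangle$ takes finitely many values. Moreover, $f$ is concave. Otherwise it would lie strictly below its chord on some subinterval, and replacing $V$ by its chord there would increase the profit. Hence $f$ is piecewise affine. Replacing $V$ by its chord on each piece preserves the feasibility and the profit, and it makes $u$ piecewise constant. $\Box$

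\end{document}
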